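# Bandwidth Selection via Dependence Maximization: A Persistence Exponent for Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selectors based on the Hilbert-Schmidt Independence Criterion can set the kernel bandwidth by maximizing an unbiased estimate of the criterion. This estimate may be negative at every bandwidth, and then no maximizer exists. We determine how often this happens when features and labels are independent. Take a fixed number $d$ of features with a sufficiently regular density, a bounded nontrivial label kernel, and the data kernel $\exp(-\sigma\|x-x'\|^\alpha)$ with $0<\alpha\le2$. For $m$ observations the probability is $m^{-\gamma+o(1)}$, where $\gamma$ depends only on $d/\alpha$. For the Gaussian kernel, $\gamma$ is $4/d$ times the persistence exponent of the $d$-dimensional heat equation. It equals exactly $3/8$ for two features with the Gaussian kernel, and for one feature with the Laplace kernel. The same law holds for the unbiased squared maximum mean discrepancy between two equal-sized samples from one such density. If the centered label kernel is almost surely nonzero, as it is for binary labels, the number of locally optimal bandwidths is asymptotic in probability to an explicit multiple of $\log m$.

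**Keywords:** kernel methods, bandwidth selection, Hilbert-Schmidt independence criterion, degenerate U-statistics, persistence exponent

## 1. Introduction

Suppose we have i.i.d. observations $(x_1,y_1),\dots,(x_m,y_m)$ and wish to judge whether a group of features $x\in\mathbb R^d$ says anything about the label $y$. Song et al. (2012) score such groups with $\mathrm{HSIC}_1$, their unbiased estimator of the Hilbert-Schmidt Independence Criterion. The score depends on the scale parameter $\sigma$ of the data kernel. We denote it by $H_m(\sigma)$ and call this function the *bandwidth profile*. One of their policies for setting the scale is

$$\hat\sigma=\arg\max_{\sigma>0}H_m(\sigma).\tag{1}$$

### 1.1 Criteria for Bandwidth Selection

One would like problem (1) to have two properties.

**I:** The maximum is attained.

**II:** The profile has few local maxima.

Song et al. (2012, Section 4.1) infer Property I from the fact that $H_m$ vanishes as $\sigma\to0$ and as $\sigma\to\infty$. The inference is valid when the profile is nonnegative somewhere. An unbiased estimator can be negative, however, and a profile that is negative throughout has no maximizer.

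If the population criterion is positive at some scale, their concentration bound makes this event exponentially unlikely. Feature selection also examines groups that are independent of the label, such as noise features or a single coordinate of an XOR pair. For such a group, how likely is it that no bandwidth gives a positive score?

We answer this for the kernels $\exp(-\sigma\|x-x'\|^\alpha)$, with $d$ fixed and under the assumptions of Section 2.1. Put $a=d/\alpha$. Theorem 6 shows that

$$\Pr\{(1)\text{ has no solution}\}=m^{-2\theta(a)/a+o(1)},$$

where $\theta(a)$ is the persistence exponent of the stationary Gaussian process with covariance $\operatorname{sech}^a(t/2)$. The exponent does not depend on the feature density, the label distribution or the label kernel. For two features and a Gaussian kernel, the probability is $m^{-3/8+o(1)}$.

Property II also fails under independence. If the centered label kernel is almost surely nonzero, Theorem 7 shows that the number of local maxima is asymptotic in probability to $\frac{\sqrt{a+2}}{2\pi a}\log m$.

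### 1.2 Approximating the Profile

At scale $\sigma$ the kernel sees about $m^2\sigma^{-a}$ pairs of observations. Until this number falls to one, the rescaled profile resembles a stationary process in $\log\sigma$. This gives a window of length $(2/a)\log m$ and explains the form of both answers.

Turning this picture into a proof meets two obstacles. First, the event is rarer than the additive error of a normal approximation over this window. We therefore prove an approximation with small *relative* error.

Second, the profile is not approximately Gaussian at either end of the window. For wide kernels it is close to a Gaussian quadratic form, and we use the Gaussian correlation inequality. For narrow kernels it is governed by the closest pairs, and we use Harris's inequality.

Section 2 gives the setting and basic estimates, and Section 3 proves the approximation. Sections 4 and 5 treat Properties I and II. Section 6 covers the two-sample problem, and Section 7 discusses earlier work.

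## 2. The Bandwidth Profile

### 2.1 Setting

Fix $d\ge1$ and $\alpha\in(0,2]$. Let $D(x,x')=\|x-x'\|^\alpha$, $k_\sigma=e^{-\sigma D}$ and $a=d/\alpha\ge1/2$. Write $z=(x,y)$, and let $z'$ be an independent copy. For a symmetric function $f$, put

$$\bar f=f-\mathbb E[f|z]-\mathbb E[f|z']+\mathbb Ef,$$

and call $f$ *centered* if $f=\bar f$. We assume throughout:

- **(A1)** $x$ and $y$ are independent.
- **(A2)** $x$ has a bounded density and finite moments of all orders. The density $q$ of $x-x'$ satisfies $|q(u)-q(0)|\le C\|u\|^\beta$ for some $\beta>0$.
- **(A3)** The label kernel $l$ is bounded, measurable and positive semidefinite, with a separable feature space, and $\mathbb E\bar l^2>0$. We rescale it so that $\mathbb E\bar l^2=1$.

Assumption (A2) covers nondegenerate Gaussian features and uniform distributions on convex bodies. Note that $q(0)>0$, since it is the integral of the squared density.

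Let $D_{ij}=D(x_i,x_j)$, $L_{ij}=l(y_i,y_j)$, $r_i=\sum_{j\ne i}L_{ij}$ and $r=\sum_ir_i$. Equation (5) of Song et al. (2012) can be written as

$$H_m(\sigma)=\frac1{m(m-3)}\sum_{i\ne j}e^{-\sigma D_{ij}}L^*_{ij},\qquad L^*_{ij}=L_{ij}-\frac{r_i+r_j}{m-2}+\frac r{(m-1)(m-2)}.\tag{2}$$

This is the U-centering of Székely and Rizzo (2014). The rows of $L^*$ sum to zero, and $L^*$ is unchanged when terms $u_i+u_j$ are added to $L_{ij}$. We may therefore replace $k_\sigma$ by $\bar k_\sigma$ in (2), and from now on we take $L_{ij}=\bar l(y_i,y_j)$.

### 2.2 Notation

Constants $c,C,C_p>0$ may depend on the objects fixed above, but not on $m$. A quantity is $O(m^{-\infty})$, or *negligible*, if it is $O(m^{-K})$ for every $K$.

We write $\xi\prec t$ if $\Pr\{|\xi|>m^\eta t\}$ is negligible for every $\eta>0$. This holds whenever $\|\xi\|_p\le C_pt$ for all $p$. Uniform bounds of this kind survive a maximum over polynomially many variables. For example,

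$$\max_i\|x_i\|\prec1,\qquad\max_{i\ne j}|L^*_{ij}-L_{ij}|\prec m^{-1/2}.\tag{3}$$

Let $g(x,x')$ be symmetric, centered and square integrable. Expand $h=g\bar l=\sum_r\lambda_re_r\otimes e_r$ in orthonormal eigenfunctions. Let $B$ be an isonormal Gaussian process on the $L^2$ space of $z$. Define

$$S(g)=\frac1m\sum_{i\ne j}g(x_i,x_j)L^*_{ij},\qquad U(g)=\frac1m\sum_{i\ne j}h(z_i,z_j),\qquad Z(g)=\sum_r\lambda_r\big(B(e_r)^2-1\big).$$

Thus $Z(g)$ is the double Wiener integral of $h$. It is linear in $g$, has variance $2\mathbb Eg^2$, and satisfies $\|Z(g)\|_p\le C_p\|g\|_2$ by hypercontractivity.

We say that $g$ has *scale* $N\ge1$ if, for all $p\ge2$,

$$\mathbb E\big[|g(x,x')|^p\,\big|\,x\big]\le C_p(1+\|x\|)^{C_p}N^{p/2-1}.\tag{4}$$

We then write $\kappa=m^{-1/2}+\sqrt N/m$.

### 2.3 Rescaled Kernels

For $s\ge0$ put $\sigma=e^s-1$ and

$$g_s=e^{s(1+a/2)}\,\bar k_\sigma/\sigma,\qquad g^*_s=e^{s(1+a/2)}\,\partial_\sigma\bar k_\sigma,$$

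with $g_0=g_0^*=-\bar D$. Set

$$W(s)=S(g_s),\qquad V(s)=S(g_s^*),\qquad Z(s)=Z(g_s).$$

For $s>0$, $W(s)$ and $V(s)$ are positive multiples of $H_m(\sigma)$ and $H_m'(\sigma)$. Let $G_a$ be the smooth, centered, stationary Gaussian process with covariance $\operatorname{sech}^a(t/2)$.

**Lemma 1 (Rescaled kernels)**

(a) *The kernels $g_s$, $g_s^*$ and their first derivatives in $s$ have scale $e^{as}$, uniformly in $s\ge0$. So do the real and imaginary parts of $g_w^*$, for complex $w$ with $|w-s|\le1$ and $s\ge3$.*

(b) *For $s\ge1$, the integral operators of $g_s\bar l$ and $g_s^*\bar l$ have norm $O(e^{-as/2})$.*

(c) *There is a constant $v>0$ such that, for $s,s'\ge1$,*
$$2\,\mathbb Eg_sg_{s'}=v^2\operatorname{sech}^a\tfrac{s-s'}2+O(e^{-c\min(s,s')}).$$
*The same holds for $g^*$, with a constant $v_*>0$ and the power $a+2$.*

(d) *$\inf_{s\ge0}\mathbb Eg_s^2>0$.*

**Proof** For $s\le1$, the identity $(k_\sigma-1)/\sigma=-\int_0^1De^{-u\sigma D}du$ shows that all kernels in (a) are bounded by a polynomial in $\|x\|+\|x'\|$.

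For $s\ge1$, their uncentered versions are bounded by $Ce^{as/2}e^{-c\sigma D}$. In the complex case this uses $\operatorname{Re}(e^w-1)\ge ce^s$. Since the density is bounded, $\mathbb E[e^{-c\sigma D}|x]\le C\sigma^{-a}$. Hence the centering terms are $O(e^{-as/2})$, and (a) follows. The same estimate and the Schur test give (b), because centering and tensoring with $\bar l$ do not increase the operator norm.

In (c), centering changes the expectation by $O(e^{-a(s+s')/2})$. For $j\in\{0,2\}$, rescaling the integral against $q$ and using (A2) gives

$$\mathbb ED^je^{-(\sigma+\sigma')D}=c_j\,q(0)\,(\sigma+\sigma')^{-a-j}\big(1+O((\sigma+\sigma')^{-\beta/\alpha})\big).$$

Now use $2e^{(s+s')/2}/(e^s+e^{s'})=\operatorname{sech}\frac{s-s'}2$.

For (d), the function $s\mapsto\mathbb Eg_s^2$ is continuous and has a positive limit by (c). It never vanishes, because $g_s$ is continuous and $g_s(x,x)+g_s(x',x')-2g_s(x,x')>0$ for $x\ne x'$. ∎

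We use the continuous version $Z(s)=Z(0)+\int_0^sZ(\partial_ug_u)\,du$.

### 2.4 Moment Bounds

We need three standard inequalities. First, suppose that, given $z_i$, the variables $h_j$ ($j\ne i$) are independent, have mean zero and obey the moment bound (4). Rosenthal's inequality gives

$$\mathbb E\Big|\frac1m\sum_{j\ne i}h_j\Big|^p\le C_pm^{-p}\big(m^{p/2}+mN^{p/2-1}\big)\le C_pm^{-1}\kappa^{p-2}\le C_p\kappa^p.\tag{5}$$

Second, for symmetric centered $h$, constants $|c_{ij}|\le1$ and $p\ge2$, the Rosenthal inequality for U-statistics (Giné et al., 2000) gives

$$\mathbb E\Big|\sum_{i<j}c_{ij}h(z_i,z_j)\Big|^p\le C_p\Big[\Big(\sum_{i<j}c_{ij}^2\,\mathbb Eh^2\Big)^{p/2}+m^{p/2+1}\,\mathbb E\big(\mathbb E[h^2|z]\big)^{p/2}+m^2\,\mathbb E|h|^p\Big].\tag{6}$$

Third, two applications of Burkholder's inequality give, for arbitrary constants $c_{ij}$,

$$\Big\|\sum_{i<j}c_{ij}L_{ij}\Big\|_p\le C_p\Big(\sum_{i<j}c_{ij}^2\Big)^{1/2}.\tag{7}$$

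**Lemma 2 (Moments)** *If $g$ is symmetric, centered and of scale $N\le m^2$, then $\|S(g)\|_p\le C_p$ and $\|S(g)-U(g)\|_p\le C_p\kappa$.*

**Proof** By (6), $\|U(g)\|_p\le C_p$. Let $b_i=\sum_{j\ne i}g(x_i,x_j)$, so that $\|b_i\|_p\le C_pm\kappa$ by (5). From (2),

$$S(g)-U(g)=-\frac{2\sum_{i<j}(b_i+b_j)L_{ij}}{m(m-2)}+\frac{r\sum_ib_i}{m(m-1)(m-2)}.$$

Apply (7) conditionally on the features. The two numerators have $L^p$ norms at most $C_pm^2\kappa$ and $C_pm^3\kappa$. ∎

## 3. Gaussian Approximation with Relative Error

Fix $\varepsilon\in(0,1/100)$ and put

$$T_0=\frac\varepsilon a\log m,\qquad T=\frac{2-\varepsilon}a\log m.$$

For $\Lambda\ge1$ and $b\in\mathbb R^n$ we use the test function

$$F(w)=\prod_{k=1}^n\big(1+e^{\Lambda(w_k-b_k)}\big)^{-1}.$$

Its derivatives are controlled by its own value. Every partial derivative of order $j\le3$ is at most $C\Lambda^jF$ in absolute value, and

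$$F(w+u)\le e^{\Lambda\|u\|_1}F(w).\tag{8}$$

For random vectors, we write $X\approx X'$ if $\mathbb EF(X)=(1+o(1))\,\mathbb EF(X')+O(m^{-\infty})$ uniformly in $b$.

### 3.1 From the Sample to a Gaussian Quadratic Form

**Lemma 3 (Replacement)** *Let all kernels below be symmetric and centered.*

(a) *If $g$ has scale $N\le m^2$ and the first three derivatives of $\varphi$ are bounded by $M$, then $|\mathbb E\varphi(S(g))-\mathbb E\varphi(Z(g))|\le CM\kappa$.*

(b) *If $g^1,\dots,g^n$ have scale $m^{2-\varepsilon}$ and $n\Lambda\le m^{\varepsilon/20}$, then $(S(g^k))_k\approx(Z(g^k))_k$.*

**Proof** Let $B_1,\dots,B_m$ be independent copies of $B$, independent of the sample. Let $\xi_i$ denote either the map $e\mapsto e(z_i)$ or the map $e\mapsto B_i(e)$. Both are linear isometries from mean-zero functions to mean-zero random variables. Consider

$$\frac1m\sum_{i\ne j}\sum_r\lambda_r\,\xi_i(e_r)\,\xi_j(e_r).$$

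With the first choice for all $i$, this is $U(g)$. With the second, it is $Z(g)$ for $B=m^{-1/2}\sum_iB_i$, minus an average of $m$ independent copies of $Z(g)$. That average has $L^p$ norm $O(m^{-1/2})$.

We switch the maps one at a time. At step $i$ the statistic equals $R+\Delta$, where

$$\Delta=\frac2m\,\xi_i(f),\qquad f=\sum_{j\ne i}\sum_r\lambda_r\,\xi_j(e_r)\,e_r,$$

and neither $R$ nor $f$ involves $\xi_i$. Given the other maps, $\Delta$ has mean zero and variance $4\|f\|^2/m^2$ for both choices of $\xi_i$. For several kernels, the conditional covariances agree as well.

The function $f$ is a sum of $m-1$ independent mean-zero elements of $L^2$. Each is either $h(\cdot,z_j)$ or a Gaussian vector with expected squared norm $\mathbb Eh^2$. Their norms have bounded moments of all orders, so $\mathbb E\|f\|^p\le C_pm^{p/2}$. Consequently,

$$\operatorname{Var}(\Delta\mid\text{other maps})\prec m^{-1},\qquad\mathbb E|\Delta|^p\le C_pm^{-1}\kappa^{p-2}.\tag{9}$$

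For the first choice of $\xi_i$, the second bound is (5). For the second choice, it follows from conditional normality.

Taylor's formula and (9) with $p=3$ bound the error of each step in (a) by $CM\kappa/m$. Summing and using Lemma 2 proves (a).

For (b), regard $R$ and $\Delta$ as vectors and put $\tau=m^{-\varepsilon/4}$. Since $\kappa\le2m^{-\varepsilon/2}$, the event $\|\Delta\|_\infty>\tau$ has negligible probability. By Cauchy-Schwarz, it contributes negligibly to the expected Taylor remainder. Off this event $\Lambda\|\Delta\|_1\le1$, so by (8) the third-order remainder is at most

$$C\,F(R)\,\Lambda^3n^2\tau\sum_k\Delta_k^2.$$

The conditional variances are at most $m^{-1+\varepsilon/20}$ off a negligible event. One switch therefore changes $\mathbb EF(R+\Delta)$ by at most

$$Cm^{-1-\varepsilon/20}\,\mathbb EF(R)+O(m^{-\infty}).$$

By (8), $\mathbb EF(R)\le e\,\mathbb EF(R+\Delta)+O(m^{-\infty})$ for either choice of $\xi_i$. Hence the $m$ switches change the expectation by a factor $1+O(m^{-\varepsilon/20})$ and a negligible term.

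Finally, $S-U$ and the average of copies of $Z$ are both $\prec\kappa$. By (8), they change $F$ by a factor $1+o(1)$ off a negligible event. ∎

### 3.2 From the Quadratic Form to a Stationary Process

**Lemma 4 (Stationary limit)** *There is $\eta_0=\eta_0(\varepsilon)>0$ such that, for $s_1,\dots,s_n\ge T_0$ and $n\Lambda\le m^{\eta_0}$,*

$$(Z(g_{s_k}))_k\approx(vG_a(s_k))_k,\qquad(Z(g^*_{s_k}))_k\approx(v_*G_{a+2}(s_k))_k.$$

**Proof** In either case, call the two vectors $Z$ and $G$ and take them independent. Let $A_k$ be the integral operator associated with $Z_k$, and write $A_kB=\sum_r\lambda_rB(e_r)e_r$ in its eigenbasis. Gaussian integration by parts (Nourdin and Peccati, 2012) gives

$$\mathbb EZ_kf(Z)=\sum_j\mathbb E\,\Gamma_{kj}\,\partial_jf(Z),\qquad\Gamma_{kj}=2\langle A_kB,A_jB\rangle.$$

The quadratic form $\Gamma_{kj}$ has mean $\mathbb EZ_kZ_j$ and standard deviation at most $C\|A_k\|_{\rm op}\|A_j\|_{\rm HS}$. By Lemma 1 and hypercontractivity, $\Gamma_{kj}-\mathbb EG_kG_j\prec m^{-c\varepsilon}$.

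Let $X_t=\sqrt t\,Z+\sqrt{1-t}\,G$ and $\phi(t)=\mathbb EF(X_t)$. Then

$$|\phi'(t)|=\frac12\Big|\sum_{k,j}\mathbb E\,(\Gamma_{kj}-\mathbb EG_kG_j)\,\partial_{kj}F(X_t)\Big|\le C(n\Lambda)^2m^{-c\varepsilon/2}\phi(t)+O(m^{-\infty}).$$

Gronwall's inequality completes the proof. ∎

**Theorem 5 (Relative-error approximation)** *Let $\delta=m^{-\eta}$, where $\eta\in(0,\varepsilon/2)$ is sufficiently small. Suppose that either $\{X,X'\}=\{W,Z\}$ and $J\subset[0,T]$, or $\{X,X'\}=\{Z,vG_a\}$ and $J\subset[T_0,T]$. Then, uniformly over closed intervals $J$ and levels $b\in\mathbb R$,*

$$\Pr\{\sup_JX\le b\}\le(1+o(1))\Pr\{\sup_JX'\le b+3\delta\}+O(m^{-\infty}).$$

**Proof** Take a grid in $J$ with spacing at most $\delta^2$ and $n\le2+T\delta^{-2}$ points. Set $\Lambda=\delta^{-2}$ and $b_k=b+\delta$. For small $\eta$, Lemma 3(b) or Lemma 4 applies to the grid values.

If $\sup_JX\le b$, then $F(X)\ge(1+e^{-1/\delta})^{-n}=1-o(1)$. On the other hand, $F(X')\le e^{-1/\delta}$ unless all grid values of $X'$ are at most $b+2\delta$.

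The derivative of $X'$ has uniformly bounded moments, by Lemmas 1 and 2, hypercontractivity or stationarity as appropriate. The oscillation of $X'$ on each grid cell is therefore $\prec\delta^2$. Off a negligible event, all these oscillations are at most $\delta$. ∎

## 4. The Maximum Can Be Missing (Property I)

### 4.1 Persistence Exponents

Dembo and Mukherjee (2015, Lemma 1.1 and Remark 1.2) prove that

$$\theta(a)=-\lim_{t\to\infty}\frac1t\log\Pr\Big\{\sup_{[0,t]}G_a\le\delta_t\Big\}\tag{10}$$

exists and is the same for every choice of levels $\delta_t\to0$. They show that $\theta(a)$ lies between $a\theta(1)$ and $\sqrt a\,\theta(1)$, and that $\theta(a)/\sqrt a$ has a finite positive limit as $a\to\infty$. They also show that $\theta(d/2)$ governs the heat equation in $\mathbb R^d$ started from white noise: the solution at a point keeps its sign during $[1,t]$ with probability $t^{-\theta(d/2)+o(1)}$.

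The value $\theta(1)=3/16$ was found by Poplavskyi and Schehr (2018). It follows from a theorem of FitzGerald et al. (2022): a power series with i.i.d. standard Gaussian coefficients has no zero in $[-1+2u,1-2u]$ with probability asymptotic to $Cu^{3/8}$ as $u\to0$. Evaluated at $\tanh(s/2)$ and normalized, that series is $G_1(s)$, and the interval has length $2\log(1/u)+o(1)$.

**Theorem 6 (No maximizer)** *Assume (A1)–(A3), and let $\gamma=2\theta(a)/a$ with $a=d/\alpha$. As $m\to\infty$,*

$$\Pr\{H_m\text{ has no maximizer on }(0,\infty)\}=\Pr\{H_m(\sigma)<0\text{ for all }\sigma>0\}=m^{-\gamma+o(1)}.$$

*The exponent lies between $3/8$ and $3/(8\sqrt a)$, and is of order $a^{-1/2}$ for large $a$. In particular, $\gamma=3/8$ when $d=\alpha$.*

**Proof** Almost surely $H_m$ tends to zero at both ends of $(0,\infty)$, so the two events coincide. The statements about $\gamma$ follow from the results just quoted. Since $a\ge1/2$, they imply $\gamma<0.54$, which we use below.

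For the upper bound, apply Theorem 5 twice and then (10):

$$\Pr\Big\{\sup_{[T_0,T]}W\le\delta\Big\}\le2\Pr\Big\{\sup_{[T_0,T]}vG_a\le7\delta\Big\}+O(m^{-\infty})=m^{-\gamma(1-\varepsilon)+o(1)}.\tag{11}$$

Now let $\varepsilon\to0$. The lower bound occupies the next two subsections. Constants multiplying $\varepsilon$ in exponents do not depend on $\varepsilon$.

### 4.2 Wide Kernels

The Gaussian correlation inequality (Royen, 2014) states that symmetric convex sets are nonnegatively correlated under every centered Gaussian measure on $\mathbb R^n$.

The kernel $g_s\bar l$ is positive semidefinite with an integrable diagonal. Its operator $A_s$ is therefore positive and of trace class, and

$$Z(s)=\|A_s^{1/2}B\|^2-\operatorname{tr}A_s.$$

So $\{Z(s)\le b\}$ is a symmetric convex condition on $B$. For finite unions of intervals $J,J'$ we obtain

$$\Pr\{\sup_{J\cup J'}Z\le b\}\ge\Pr\{\sup_JZ\le b\}\,\Pr\{\sup_{J'}Z\le b\}.\tag{12}$$

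To justify this, first take finitely many values of $s$ and a finite-dimensional projection of $B$. Remove the projection using the fact that each $Z(s)$ has no atoms. Then pass to all $s$ by continuity of the paths.

Each $Z(s)$ has mean zero, variance bounded below by Lemma 1(d), and bounded fourth moment. Its negative part therefore has mean bounded below. The Paley-Zygmund inequality gives $c_1>0$ with $\Pr\{Z(s)\le-2c_1\}\ge2c_1$ for all $s$.

The expected oscillation of $Z$ on an interval of length $\ell$ is at most $C\ell$. Hence, for a small fixed $\ell$,

$$\Pr\Big\{\sup_{[s,s+\ell]}Z\le-c_1\Big\}\ge c_1\qquad\text{for all }s\ge0.$$

Cover $[0,T_0]$ by such intervals. By (12), Theorem 5 and (10),

$$\Pr\Big\{\sup_{[0,T]}Z\le-6\delta\Big\}\ge c_1^{\lceil T_0/\ell\rceil}\Big(\tfrac12\Pr\Big\{\sup_{[T_0,T]}vG_a\le-9\delta\Big\}-O(m^{-\infty})\Big)\ge m^{-\gamma-C\varepsilon}.$$

One more application of Theorem 5 gives, for large $m$ and a larger $C$,

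$$\Pr\Big\{\sup_{[0,T]}W\le-3\delta\Big\}\ge m^{-\gamma-C\varepsilon}.\tag{13}$$

### 4.3 Narrow Kernels

It remains to extend negativity beyond $s=T$ at a small cost. Put

$$\rho=m^{-(2-2\varepsilon)/a},\qquad\rho'=m^{-7/(4a)}>\rho,$$

and call a pair *close* if $D_{ij}\le\rho$. Let $\mathcal G$ be the following event, which depends only on the features:

1. There are at most $m^{3\varepsilon}$ close pairs, and at least one pair has $D_{ij}\le\rho/2$.
2. There are no distinct $i,j,j'$ with $D_{ij}\le\rho$ and $D_{ij'}\le\rho'$.

We have $\Pr\{D\le t\mid x\}\le Ct^a$, and $\Pr\{D\le t\}\sim ct^a$ as $t\to0$. The two counts in condition 1 therefore have means of order $m^{2\varepsilon}$. In their Hoeffding decompositions, the linear parts are $\prec m^{3/2}\rho^a\le1$, and the degenerate parts are $\prec m^\varepsilon$ by (6). So condition 1 fails with negligible probability. A union bound for condition 2 gives

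$$\Pr(\mathcal G^c)\le Cm^3(\rho\rho')^a=Cm^{-3/4+2\varepsilon}.\tag{14}$$

Since $\gamma<0.54$, this is of smaller order than the bound in (13) when $\varepsilon$ is small.

On $\mathcal G$ the close pairs are disjoint. List them in increasing order of distance, with values $D_{(1)}\le\dots\le D_{(\nu)}$. Let $\zeta_1,\dots,\zeta_\nu$ be the corresponding entries $L_{ij}$, and let $I$ be the set of their endpoints.

*Isolating the close pairs.* Let $f_s(D)=e^{s(1+a/2)}\sigma^{-1}e^{-\sigma D}$ for $s\ge1$, and $f_s=0$ for $s<1$. Define

$$\widetilde W(s)=\frac1m\sum_{\substack{i\ne j\\ i,j\notin I}}g_s(x_i,x_j)L_{ij}+\frac2m\sum_{k=1}^\nu f_s(D_{(k)})\,\zeta_k.$$

We claim that

$$\mathbf 1_{\mathcal G}\sup_{[0,T]}|W-\widetilde W|\prec m^{-\varepsilon/2}.\tag{15}$$

The supremum of a function's absolute value is bounded by its absolute value at zero plus the integral of its absolute derivative. Lemma 2 thus gives $\sup_{[0,T]}|W(s)-U(g_s)|\prec m^{-\varepsilon/2}$.

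Next, $|g_s-f_s|$ is bounded by a polynomial in $\|x\|+\|x'\|$, uniformly in $s$. Replacing $g_s$ by $f_s$ on the close pairs therefore costs $\prec m^{3\varepsilon-1}$.

Every other pair meeting $I$ has $D>\rho'$. For such pairs and $s\ge1$, both $|g_s|$ and $|\partial_sg_s|$ are at most $C\rho'^{-a/2}=Cm^{7/8}$. After truncation to $D>\rho'$, these kernels therefore satisfy (4) with $N=m^{7/4}$, for all $s\ge0$. Multiplication by $L_{ij}$ gives them conditional mean zero, so (5) yields

$$\max_i\sup_{[0,T]}\Big|\frac1m\sum_{j\ne i}g_s(x_i,x_j)\,\mathbf 1\{D_{ij}>\rho'\}\,L_{ij}\Big|\prec m^{-1/8}.$$

Sum over $i\in I$, and correct for the at most $|I|^2$ terms counted twice, each of which is $\prec m^{-1/8}$. The total is $\prec m^{6\varepsilon-1/8}$. This proves (15).

*Correlation.* Condition on the features, assumed to lie in $\mathcal G$, and on the labels outside $I$. The $\zeta_k$ are then i.i.d. and bounded, with mean zero and variance one. Choose $c_0>0$ with $\Pr\{\zeta_1\le-c_0\}>0$, and consider

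$$\mathcal M=\Big\{\sup_{[0,T]}\widetilde W\le-2\delta\Big\},\qquad\mathcal E=\{\zeta_1+\dots+\zeta_k\le-c_0\text{ for all }k\le\nu\}.$$

Since $f_s\ge0$, both events are decreasing in $(\zeta_k)$. Harris's inequality (Harris, 1960) states that decreasing events of independent variables are nonnegatively correlated.

A finite sequence with nonpositive sum has a cyclic shift whose partial sums are all nonpositive. The sum of $\zeta_2,\dots,\zeta_\nu$ is nonpositive with probability bounded below, by the central limit theorem. Hence $\mathcal E$ has conditional probability at least $c/\nu$. Together with (13)–(15), this gives

$$\Pr(\mathcal G\cap\mathcal M\cap\mathcal E)\ge cm^{-3\varepsilon}\Pr(\mathcal G\cap\mathcal M)\ge m^{-\gamma-C\varepsilon}.\tag{16}$$

*Negativity.* Work on $\mathcal G\cap\mathcal M\cap\mathcal E$, excluding a negligible event. By (15), $W\le-\delta$ on $[0,T]$.

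By (3), the partial sums of $L^*_{ij}$ over the ordered close pairs are all at most $-c_0/2$. Summation by parts, together with $D_{(1)}\le\rho/2$, gives

$$\sum_{i<j}e^{-\sigma D_{ij}}L^*_{ij}\le-\frac{c_0}2e^{-\sigma\rho/2}+Cm^2e^{-\sigma\rho}.\tag{17}$$

For $\sigma\ge e^T-1$ we have $\sigma\rho\ge m^{\varepsilon/a}/2$, so the right side is negative for large $m$. Thus $H_m<0$ on all of $(0,\infty)$. Letting $\varepsilon\to0$ in (16) completes the proof of Theorem 6. ∎

## 5. The Number of Local Maxima (Property II)

**Theorem 7 (Local maxima)** *Assume (A1)–(A3) and that $\bar l(y,y')\ne0$ almost surely. Then, in probability,*

$$\frac{\#\{\text{local maxima of }H_m\text{ on }(0,\infty)\}}{\log m}\longrightarrow\frac{\sqrt{a+2}}{2\pi a}.$$

The extra assumption always holds for binary labels, where $\bar l$ is a positive multiple of $(y-\mathbb Ey)(y'-\mathbb Ey)$.

**Proof** Local maxima of $H_m$ correspond to downcrossings of zero by $V$. Let $T_1=(2/a)\log m$ and $\kappa_s=m^{-1/2}+e^{as/2}/m$, and fix a large constant $s_0\ge3$.

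Carbery and Wright (2001) show that a quadratic polynomial $Q\not\equiv0$ of Gaussian variables satisfies $\Pr\{|Q|\le u\|Q\|_2\}\le C\sqrt u$, in any dimension. Apply Lemma 3(a) to a bump function of width $u$. This gives

$$\Pr\{|V(s)|\le u\}\le C\sqrt u+C\kappa_su^{-3}\le C\sqrt u\qquad(\kappa_s^{1/4}\le u\le1)\tag{18}$$

for $s=0$ and for $s_0\le s\le T_1$. The variances are bounded below there by Lemma 1.

*The two ends.* We show that the number of zeros of $V$ outside $[s_0,T_1-s_0-1]$ is bounded in probability. We use a consequence of Jensen's formula. If a holomorphic function on a disc is bounded, and bounded away from zero at a given point, then its number of zeros in a given compact subset is bounded.

By (18) at $s=0$ and the bound $\mathbb E\int_0^t|V'|\le Ct$, there is no zero in $[0,t]$ with probability close to one when $t$ is small. The function $mH_m'$ is holomorphic in $\operatorname{Re}\sigma>0$. By Lemma 2, its second moments are bounded on compact sets, so its supremum on such sets is bounded in probability. Together with (18) at $s_0$, this bounds the number of zeros in $[t,s_0]$.

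At the other end, put $w=\sigma m^{-2/a}$, so that $w\ge w_0$ for a constant $w_0>0$. Let $t_1<t_2<\cdots$ be the ordered values $m^{2/a}D_{ij}$, with corresponding weights $L^*_{(k)}$. Then $H_m'$ is a constant multiple of

$$\sum_kL^*_{(k)}\,t_k\,e^{-wt_k}.$$

The weights are bounded, and $\mathbb E\sum_kt_ke^{-w_0t_k/2}$ is bounded in $m$. The pair $(t_1,t_2)$ converges in law to the first two points of a Poisson process with intensity $ct^{a-1}$ (Silverman and Brown, 1978). By (3), $L^*_{(1)}$ converges in law to $\bar l(y,y')$, which is nonzero.

Hence, with probability close to one, the first term exceeds twice the rest in absolute value for all $w$ beyond a large constant $w_1$. There are then no zeros beyond $w_1$, and Jensen's formula bounds the number in $[w_0,w_1]$.

*Uniform integrability.* Cover the remaining range by consecutive blocks $[s_j,s_j+\frac14)$. Let $M_j$ be the number of downcrossings in block $j$, and let $\mathcal A_j=\{|V(s_j)|\ge\kappa_{s_j}^{1/4}\}$. By (18),

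$$\sum_j\Pr(\mathcal A_j^c)\le Ce^{-as_0/16}+o(1).\tag{19}$$

Jensen's formula gives

$$M_j\le\log_2\frac{\max_{|w-s_j|\le1/2}|V(w)|}{|V(s_j)|}.$$

The numerator has bounded second moment, by Lemmas 1(a) and 2 and the mean value inequality. Using (18) for the denominator, we get

$$\mathbb E[M_j^2\mathbf 1_{\mathcal A_j}]\le C.\tag{20}$$

*The bulk.* Consider any sequence of blocks inside $[T_0,T]$. Lemmas 3(b) and 4, with $n$ and $\Lambda$ fixed, show that the finite-dimensional laws of $V(s_j+\cdot)$ converge to those of $v_*G_{a+2}$. The bound on complex discs upgrades this to convergence in $C^1$. In the same way, two blocks whose separation tends to infinity converge jointly to independent copies.

Almost surely the limit has only simple zeros and none at the endpoints, so the downcrossing counts converge in law. By Rice's formula (Azaïs and Wschebor, 2009), the limit has on average

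$$\frac1{2\pi}\sqrt{\mathbb EG_{a+2}'(0)^2}=\frac{\sqrt{a+2}}{4\pi}$$

downcrossings per unit length.

For fixed $K$, the average of $\min(M_j,K)$ over the bulk therefore has converging mean and vanishing variance. By (20), on $\bigcap_j\mathcal A_j$, the truncation and the $O(\varepsilon\log m)$ blocks outside the bulk contribute at most $C(K^{-1}+\varepsilon)\log m$ in expectation.

Let $m\to\infty$, then $K\to\infty$ and $\varepsilon\to0$, and finally $s_0\to\infty$ in (19). The total length is asymptotic to $(2/a)\log m$, which gives the stated constant. ∎

## 6. A Variant for Two Samples

The unbiased estimator $\mathrm{MMD}_u^2$ of the squared maximum mean discrepancy (Gretton et al., 2012) is usually computed with fixed group sizes. The same exponent applies.

**Corollary 8 (Two samples)** *Take two independent samples of size $m/2$ from one distribution satisfying (A2). With the kernels $k_\sigma$,*

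$$\Pr\{\mathrm{MMD}_u^2(\sigma)<0\text{ for all }\sigma>0\}=m^{-\gamma+o(1)}.$$

**Proof** Let the $y_i$ be independent uniform signs and $l(y,y')=yy'$. Obtain balanced labels $\hat y$ by flipping a uniformly random set of $|\sum_iy_i|/2\prec\sqrt m$ labels in the majority class. These labels split the features into two independent samples.

Formula (2) gives the weights $\hat L^*_{ij}=\hat y_i\hat y_j+1/(m-1)$, which are a positive multiple of the weights of $\mathrm{MMD}_u^2$. Let $\widehat W$ be the corresponding rescaled profile.

The differences $c_{ij}=\hat L^*_{ij}-y_iy_j$ are bounded, and $\sum c_{ij}^2\prec m^{3/2}$. Apply (6) to $g_s$ and $\partial_sg_s$, conditionally on both sets of labels. With Lemma 2, this gives $\sup_{[0,T]}|\widehat W-W|\prec m^{-\varepsilon/2}$. The upper bound now follows from (11).

For the lower bound, condition on a sample in the event of (16), excluding a negligible event. Since $|I|\le2m^{3\varepsilon}$, the flipped set avoids $I$ with probability $1-o(1)$. In that case (17) holds for $\hat L^*$, and off a negligible event $\widehat W<0$ on $[0,T]$. ∎

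## 7. Connections to Other Approaches

### 7.1 Null Distributions of Kernel Statistics

For a fixed kernel, the null limit of HSIC is a Gaussian quadratic form (Gretton et al., 2008). Li and Yuan (2019) obtain normal limits for shrinking Gaussian bandwidths and build adaptive tests. Albert et al. (2022) aggregate HSIC tests over a collection of bandwidths. These results concern level and power. To our knowledge, the probability that the whole profile is negative has not been studied.

The closest precursor of Lemma 3 is the work of Huang et al. (2023), who compare U-statistics with Gaussian quadratic forms by Lindeberg replacement, with additive error. Replacement arguments have also been used to obtain relative errors for sums of independent vectors (Kuchibhotla et al., 2021). The interpolation in Lemma 4 is standard (Nourdin and Peccati, 2012). Theorem 5 adapts these ideas to control the entire profile up to $\sigma\approx m^{(2-\varepsilon)/a}$, for events of any polynomially small probability.

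### 7.2 Cross-Validation

Hall and Marron (1991) explain the multiple local minima of least-squares cross-validation in density estimation through a limiting Gaussian process. Theorem 7 follows the same line of thought for a different criterion. It gives a law of large numbers over all bandwidths, including those at which the Gaussian approximation fails.

### 7.3 Persistence and Random Polynomials

The persistence exponents of the heat equation were introduced by Majumdar et al. (1996) and Derrida et al. (1996). Dembo et al. (2002) showed that $\theta(1)$ governs the probability that a random polynomial has no real zero. Dembo and Mukherjee (2015) treated Gaussian coefficients with regularly varying variances, and Ghosal and Mukherjee (2024) proved universality under finite variance.

We borrow from this literature the division into a stationary bulk and two ends. Counting zeros by Jensen's formula is likewise standard for random polynomials. All the values and bounds for $\theta$ used here are earlier work.

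Those universality theorems concern functions that are linear in independent coefficients. In (2), about $m^2/2$ coefficients are generated by only $m$ labels, and the exponents $D_{ij}$ are random and dependent. Sections 3 and 4 show that the same exponents govern this quadratic setting.

## 8. Conclusion

For a fixed number of irrelevant features satisfying (A1)–(A3), maximizing $\mathrm{HSIC}_1$ over all bandwidths has no solution with probability $m^{-\gamma+o(1)}$. The decay is slow. For the Gaussian kernel, $\gamma\le3/8$ as soon as $d\ge2$, and $\gamma$ tends to zero as $d$ grows. An implementation of (1) should therefore restrict the range of bandwidths or allow for a supremum of zero that is not attained. Under the additional assumption of Theorem 7, it must also allow for a growing number of local maxima.

We have not quantified the $o(1)$ term in the exponent, and our results do not cover a number of features that grows with the sample size.
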